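# The noise sensitivity of the 1-Wasserstein metric on images and volumes, up to a triple logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study signals on a periodic grid of $n^d$ cells, with $d$ fixed and $n$ a power of two. They are corrupted by centered zero-sum Gaussian noise of arbitrary covariance. We prove that a convex program gives the expected signed 1-Wasserstein distance between the clean and noisy signals, within a factor $O_d(\sqrt{\log\log\log n})$. The program designs an electrical network of unit total conductance that carries the noise with least expected energy. Thus one linear routing rule, chosen before the noise is seen, is nearly as good as optimal transport. A version holds for sums of independent centered zero-sum perturbations. It also follows that the transportation cost space of the grid has cotype 2 constant $O_d(\sqrt{\log\log\log n})$. We do not decide whether the factor is needed.

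## 1. Introduction

Lager, Mordant and Moscovich [12] asked how much pixel noise moves an image in the Wasserstein metric. For zero-sum white noise of level $\sigma$ on an $n\times n$ grid, they placed the signed 1-Wasserstein error between the orders $\sigma n$ and $\sigma n\log n$. In applications such as cryo-electron microscopy, noise is correlated, its strength varies in space, and the data include three-dimensional maps. One would like a rule that turns any noise covariance into a sensitivity.

Upper bounds are usually obtained by routing the noise linearly, along a dyadic tree or through a Poisson equation. Optimal transport may instead choose new routes for each realization. The question is how much this freedom is worth.

**Related work.** Uniform noise is well understood through optimal matching [2, 3, 5, 16]. For a general covariance, a union bound shows that the best linear rule loses at most $O_d(\sqrt{\log n})$. We know of no better published bound.

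The question is tied to Bourgain's problem of whether transportation cost spaces over $\mathbb R^d$ have finite cotype [7, 4, 9]. Embedding into $L_1$ cannot give our bound, because it costs a power of $\log n$ [15], and in fact a full logarithm [10]. Uniform cotype 2 was recently proved for Laakso graphs [18].

Our proof borrows the following ideas:

- the stopped test functions of [2];
- Lipschitz truncation [1, 11];
- subadditive energies from homogenization [6];
- Lasry–Lions regularization [13];
- the Bellman argument of Culiuc and Treil [8].

**Our contribution.** Theorem 3.1 reduces the loss to $O_d(\sqrt{\log\log\log n})$, for all covariances and in every fixed dimension. The main new tool is an anisotropic translation estimate, Proposition A.1. It shows that a Lipschitz map of small energy is nearly invariant in the directions in which a network conducts at large scales. This lets us truncate a Gaussian field a few scales at a time without accumulating errors.

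## 2. Wasserstein metrics and electrical networks

**Signed measures.** Let $n\ge4$ be a power of two, and let $G_n=(\frac1n\mathbb Z/\mathbb Z)^d$ lie in the Euclidean torus $\mathbb T^d$. For a signed measure $\zeta$ on $G_n$ of total mass zero, put
$$\|\zeta\|=\sup\{\langle\zeta,f\rangle:\operatorname{Lip}(f)\le1\}.$$
For $\mu,\nu$ of equal mass, the signed distance of [14, 12] is $W_1^\pm(\mu,\nu)=\|\mu-\nu\|$.

**Noise model.** Let $\xi_1,\dots,\xi_N$ be zero-sum measures and set
$$\xi=\sum_i g_i\xi_i,\qquad \Sigma=\sum_i\xi_i\xi_i^{\mathsf T}.$$
The $g_i$ are independent, and are either all standard Gaussian or all uniform signs. Every centered zero-sum Gaussian noise has this form.

**The electrical formula.** Give the nearest-neighbor edges of $G_n$ conductances $c_e>0$ with $\sum_ec_e=1$, and let $L_c$ be the graph Laplacian. Define
$$\Phi(\Sigma)=\frac1n\inf_c\sqrt{\operatorname{tr}(\Sigma L_c^+)}.$$
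The trace is convex in $c$.

**Proposition 2.1.** We have
$$\Phi(\Sigma)=\min_J\frac1n\sum_e|J(e)|=\max_F\sum_i\langle\xi_i,F_i\rangle .$$
Here $J$ ranges over $\mathbb R^N$-valued edge flows with $\operatorname{div}J_i=\xi_i$, and $F:G_n\to\mathbb R^N$ ranges over maps with $|F(x)-F(y)|\le1/n$ on edges. Moreover, $\mathbb E\|\xi\|\le\Phi(\Sigma)$.

For stationary noise, convexity lets us take $c$ translation invariant. This gives $\Phi^2\asymp_d\sum_{k\ne0}\mathbb E|\hat\xi(k)|^2/|k|^2$, where $\hat\xi(k)=\sum_x\xi(x)e^{-2\pi ik\cdot x}$ and $k\in(-n/2,n/2]^d$. White noise on images then gives the familiar matching order $\sigma n\sqrt{\log n}$.

## 3. Theoretical contributions

Constants $c,C$ depend only on $d$. Put $\Lambda_n=\sqrt{\log\log\log(n+100)}$. *All proofs are in Appendix A.*

### 3.1. Arbitrary covariance

**Theorem 3.1.** For every noise as in Section 2,
$$c\,\Phi(\Sigma)/\Lambda_n\le\mathbb E\|\xi\|\le\Phi(\Sigma).$$

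**Corollary 3.2 (two noisy signals).** Let $\mu,\nu$ have equal mass. Suppose $\varepsilon_\mu-\varepsilon_\nu$ is centered, zero-sum and Gaussian with covariance $\Sigma$. Then
$$\max\{W_1^\pm(\mu,\nu),\,c\Phi(\Sigma)/\Lambda_n\}\le\mathbb EW_1^\pm(\mu+\varepsilon_\mu,\nu+\varepsilon_\nu)\le W_1^\pm(\mu,\nu)+\Phi(\Sigma).$$

**Corollary 3.3 (independent perturbations).** Let $\zeta_1,\dots,\zeta_N$ be independent, integrable, centered, zero-sum random measures on $G_n$. With $\hat\Sigma=\sum_i\zeta_i\zeta_i^{\mathsf T}$,
$$c\,\mathbb E\Phi(\hat\Sigma)/\Lambda_n\le\mathbb E\Big\|\sum_i\zeta_i\Big\|\le2\,\mathbb E\Phi(\hat\Sigma).$$

Taking $\zeta_i=(\delta_{X_i}-\mu)/N$ with $X_i\sim\mu$ covers the empirical measure of every law on the grid.

**Corollary 3.4 (cotype).** For all zero-sum $\xi_i$ and independent uniform signs $g_i$,
$$\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\le C\Lambda_n\,\mathbb E\Big\|\sum_ig_i\xi_i\Big\|.$$
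Hence a linear copy of $\ell_\infty^k$ with distortion $D$ requires $k\le CD^2\Lambda_n^2$.

### 3.2. Truncating a random potential

For dyadic $\rho$, let $\mathcal T_\rho$ be the Kuhn triangulation, cut out by the hyperplanes $x_i\in\rho\mathbb Z$ and $x_i-x_j\in\rho\mathbb Z$. These triangulations are nested. Write $S_\rho$ for the union of the hyperplanes, $V_\rho$ for the continuous piecewise affine functions, and $I_\rho$ for interpolation. Matrix norms are Hilbert–Schmidt.

**Theorem 3.5.** There are $K_0,C_0$, depending only on $d$, with the following property. Let $K\ge\max(K_0,\log_2n)$ be a power of two, and put $\lambda=C_0\sqrt{\log\log K}$ and $\rho_0=1/(nK^8)$. Let $w>0$ be constant on the simplices of $\mathcal T_{\rho_0}$, with $\int w\le1$. Let $F:\mathbb T^d\to\mathbb R^N$ be smooth, with $|\nabla F|\le1$ and $|\nabla^2F|\le n$. Then there are a scalar $f\in V_{\rho_0}$, depending on $g$, and a deterministic function $\Gamma$ such that
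$$|\nabla f|\le\lambda\Gamma\ \text{ a.s.},\qquad\int\Gamma^2w\le C,\qquad\mathbb E\int|\nabla(f-\langle g,I_{\rho_0}F\rangle)|^2w\le C/\lambda .$$

**Proof sketch.** There are about $K$ dyadic scales. Truncating at all of them at once would cost $\sqrt{\log K}$. We instead group them into blocks of $(\log K)^{O(1)}$ scales and homogenize the network from one block to the next. A matrix entropy bounds the total variability of the conductivities by $C\log K$. The translation estimate charges each block's truncation error to that entropy, so the threshold $\lambda$ suffices. Finally, we add the blocks from coarse to fine, skipping a block wherever the current slope is unusually large.

## 4. Conclusion and future work

On a periodic grid of fixed dimension, a convex program predicts the effect of any centered zero-sum Gaussian noise on $W_1^\pm$, up to $O_d(\sqrt{\log\log\log n})$. We prove no lower bound on this factor, and we do not settle Bourgain's problem. The argument also does not treat $W_p^\pm$ for $p>1$.

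## A. Proofs

### A.1. Proofs of the propositions

**Proof of Proposition 2.1.** Cauchy–Schwarz gives $(\sum_e|J(e)|)^2=\inf_c\sum_e|J(e)|^2/c_e$. Minimizing over $J$ by Thomson's principle gives the first equality. The second is convex duality. Finally, $\langle g,J\rangle$ routes $\xi$, and $\mathbb E|\langle g,J(e)\rangle|\le|J(e)|$. ∎

**Conventions.** Take $K$ large and put
$$\theta=K^{-1},\quad R=K^8,\quad\epsilon=(\log K)^{-4},\quad m=\lceil1/\epsilon\rceil,\quad M=R^{4m},\quad B=(\log K)^{11}.$$
We work on a torus whose side is a power of two larger than $2^{B+1}$, and normalize its volume to one.

A *state* consists of:

- triangulations $\mathcal T_\rho$ and $\mathcal T_{M\rho}$, with $\rho<1$, the first refining the second;
- a weight $w$ and a symmetric matrix field $a$, constant on the simplices of $\mathcal T_\rho$, with $0<a\le wI$ and $\int w\le2$;
- a smooth $\mathbb R^N$-valued map $\varphi$ with $|\nabla\varphi|\le2$ and $|\nabla^2\varphi|\le1/(R\rho)$.

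Put $\sigma=(a/w)^{1/2}$ and $[u,v]=\int\operatorname{tr}(\nabla u\,a\,\nabla v^{\mathsf T})$, with seminorm $[u]$. A subscript $Q$ restricts the integral to $Q$. We write $u\approx v$ if $[u-v]\le C\theta^3$.

Center the coarser triangulations $\mathcal T_s$ at a common vertex of $\mathcal T_{M\rho}$. By averaging over this vertex, we can choose it so that the $2s/R$-neighborhood of $S_s$ has $w$-mass at most $CK/R$, for every dyadic $s\in[M^2\rho,2^B\rho]$. We call this neighborhood the *layer* of $S_s$. Let $\zeta_s$ be a cutoff that is $0$ within distance $s/(2R)$ of $S_s$ and $1$ beyond distance $s/R$, with $|\nabla^j\zeta_s|\le C(R/s)^j$ for $j\le 2$.

Let $P_s$ be the $[\cdot,\cdot]$-orthogonal projection onto the functions in $V_\rho$ that vanish on $S_s$. These projections increase with $s$ and act separately on each simplex of $\mathcal T_s$. Put $\chi_s=P_sx$, where $x$ is the local coordinate map. For $v\in V_s$ we have $P_sv=\nabla v\,\chi_s$.

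Taylor's formula and the bound on the layer give two facts:
$$|\nabla^2v|\le C/(Rs)\ \Longrightarrow\ v\approx I_sv,\tag{1}$$
$$|v|\le Cs/R,\quad|\nabla v|\le C,\quad|\nabla^2v|\le C/(R\rho)\ \Longrightarrow\ v\approx I_\rho(\zeta_sv)\approx P_sv.\tag{2}$$
Fact (1) also holds with $s=\rho$.

**Choice of scales.** Define three nondecreasing functions of $s$:
$$\mathsf e(s)=[\chi_s]^2+[P_s\varphi]^2,\qquad\mathsf r(s)=\sum_{Q\in\mathcal T_s}\min_{|A|\le3}[\varphi-Ax]_Q^2,\qquad\mathsf b(s)=\sum_{Q\in\mathcal T_s}\int_Q|\sigma-\sigma_Q|^2w.$$
Here $\sigma_Q$ is the $w$-average of $\sigma$ on $Q$. The sum $\tau(s)=\theta^2+\mathsf e+\mathsf r+\mathsf b$ lies in $[\theta^2,C]$. Hence some $s=M^{2i}\rho$ with $1\le i\le C\epsilon^{-1}\log K$ satisfies $\tau(M^2s)\le(1+\epsilon)\tau(s)$. Fix it and set
$$\rho'=Ms,\qquad s^*=M^2s\le2^B\rho,\qquad\tau=\tau(s^*),\qquad\mathsf e=\mathsf e(\rho').$$
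For $s\le s_1\le s_2\le s^*$ we then have
$$[\chi_{s_2}-\chi_{s_1}]^2+[(P_{s_2}-P_{s_1})\varphi]^2\le\epsilon\tau.\tag{3}$$
For $Q\in\mathcal T_{s^*}$, put $Z_Q=\sigma_QZ+\theta Z'$, with $Z,Z'$ independent standard Gaussian vectors in $\mathbb R^d$.

**Proposition A.1 (translation estimate).** For $Q\in\mathcal T_{s^*}$, let $u_Q:\mathbb R^d\to\mathbb R^N$ satisfy $|\nabla u_Q|\le C$ and $|\nabla^2u_Q|\le C/(R\rho)$. Assume $\sum_Q[u_Q]_Q^2\le C\tau$. Then, for $\rho/\theta^3\le r\le s^*/R^2$,
$$\sum_Q\int_Q\mathbb E|u_Q(x+rZ_Q)-u_Q(x)|^2w\le C\tau r^2.$$

*Proof.* Fix $Q$, write $u=u_Q$, and let $D$ be the distance to the graph of $u$ in $\mathbb R^{d+N}$. Put
$$\psi(p)=\sup_q\{D(q)^2-2|q-p|^2\}.$$
Then $D^2\le\psi\le2D^2$, and $\psi+2|p|^2$ is convex. The identity
$$D(q)^2-2|q-p|^2-2|p|^2=(D(q)^2-|q|^2)-|q-2p|^2$$
has a jointly concave right side, so $\psi-2|p|^2$ is concave. Thus $\nabla\psi$ is 4-Lipschitz and $|\nabla\psi|^2\le8\psi$.

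For $0\le t\le r^2$, define
$$\psi_t(x,y)=\mathbb E\psi(x+\sqrt t\,\sigma_QZ+\theta rZ',y),\qquad U(t)=\sum_Q\int_Q\zeta_{s^*}\,\psi_t(x,u(x))\,w.$$
We have $U(0)\le C\theta^2r^2$. At the point $(x,u(x))$, put
$$\Theta=\nabla_x\psi_t,\quad B_1=\nabla_x^2\psi_t,\quad B_2=\nabla_y\nabla_x\psi_t,\quad\beta=\sqrt{\psi_t/t},\quad\delta=|\sigma-\sigma_Q|.$$
Gaussian integration by parts gives $|\sigma_QB_i|\le C\beta$. Since $|B_i|\le C$, also $|\sigma B_i|\le C(\beta+\delta)$. From $\nabla\Theta=B_1+B_2\nabla u$ we obtain
$$|\operatorname{tr}(\sigma_Q^2B_1)-\operatorname{tr}(\sigma^2\nabla\Theta)|\le C(\beta+\delta)(\delta+|\nabla u\,\sigma|),$$
$$|\nabla\Theta\,\sigma|\le C(\beta+\delta+|\nabla u\,\sigma|).$$

Next, $|\Theta|\le Cr$ and $|\nabla^2\Theta|\le C/(\theta r)+C/(R\rho)$. Therefore $\nabla I_\rho(\zeta_{s^*}\Theta)=\zeta_{s^*}\nabla\Theta+O(\theta^2)$. The interpolant vanishes on $S_{s^*}$, so
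$$\int\zeta_{s^*}\operatorname{tr}(a\nabla\Theta)=[\chi_{s^*},I_\rho(\zeta_{s^*}\Theta)]+O(\theta^2)\le C\sqrt\tau\sqrt{U/t+\tau}.$$
Since $U'=\frac12\int\zeta_{s^*}\operatorname{tr}(\sigma_Q^2B_1)w$, these bounds give
$$U'\le C\sqrt{\tau U/t}+C\tau.$$
Hence $\bar U=\sup U$ satisfies $\bar U\le C\tau r^2+Cr\sqrt{\tau\bar U}$, and so $\bar U\le C\tau r^2$.

Finally, $D(x+z,u(x))\ge c|u(x+z)-u(x)|$, and the layer contributes at most $Cr^2K/R$. ∎

**Proposition A.2 (smoothing).** For each $t\in\{s,\rho'\}$ there is a smooth map $\varphi^{[t]}$, with values in the closed convex hull of those of $\varphi$, such that
$$|\nabla\varphi^{[t]}|\le\|\nabla\varphi\|_\infty+C/R,\qquad|\nabla^2\varphi^{[t]}|\le1/(Rt),\qquad|\varphi-\varphi^{[t]}|\le CMt/R^2.$$
Moreover, $[\varphi-\varphi^{[t]}]^2\le C\tau$, and $W^{[t]}=(1-P_t)(\varphi-\varphi^{[t]})$ satisfies $[W^{[t]}]^2\le C\epsilon\tau$.

*Proof.* Put $t_j=R^{4j}t$ and $r_j=t_j/R^2$. Mollify the indicators of the simplices $Q\in\mathcal T_{s^*}$ at scale $s^*/R$ to get a partition of unity $\omega_Q$. For $1\le j\le m$, define
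$$\varphi_j(x)=\sum_Q\omega_Q(x)\,\mathbb E\varphi(x+r_jZ_Q),\qquad v_j=\varphi-\varphi_j,\qquad\varphi^{[t]}=\frac1m\sum_j\varphi_j.$$
Differentiation gives $|v_j|\le Cr_j$, $|\nabla\varphi_j|\le\|\nabla\varphi\|_\infty+C/R$ and $|\nabla^2\varphi_j|\le C/(\theta r_j)$. This proves the pointwise bounds.

Let $u_Q=\varphi-A_Qx$ attain the minimum in $\mathsf r(s^*)$. On $Q$ outside the layer, $v_j=u_Q-\bar u$, where $\bar u=\mathbb Eu_Q(\cdot+r_jZ_Q)$. Integration by parts in $Z$ and Bessel's inequality give
$$|\nabla\bar u\,\sigma_Q|^2\le r_j^{-2}\,\mathbb E|u_Q(x+r_jZ_Q)-u_Q(x)|^2.$$
Also $|\nabla\bar u(\sigma-\sigma_Q)|\le C|\sigma-\sigma_Q|$. Proposition A.1 now yields $[v_j]^2\le C\tau$.

Split
$$(1-P_t)v_j=(1-P_{t_j})v_j+(P_{t_j}-P_{t_{j-1}})v_j+(P_{t_{j-1}}-P_t)v_j.$$
The first term is $\approx0$ by (2). The second terms are orthogonal for different $j$, so their average has energy at most $C\tau/m$. In the third, (1) lets us replace $\varphi_j$ by $I_{t_{j-1}}\varphi_j$, on which the operator acts as multiplication of the slope by $\chi_{t_{j-1}}-\chi_t$. By (3), the third term has energy at most $C\epsilon\tau$. ∎

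**Coarsening a state.** Let $H=1-P_{\rho'}$ and $\varphi'=\varphi^{[\rho']}$. On each $Q\in\mathcal T_{\rho'}$, let $w'$ be the average of $w$, and define $a'$ by
$$|Q|\,p^{\mathsf T}a'p=[H(p\cdot x)]_Q^2.$$
Then $a'$ is at most the average of $a$, and $[Hv]=[v]_{a'}$ for $v\in V_{\rho'}$. Put
$$u=\varphi-\varphi^{[s]},\qquad A=\nabla I_s\varphi^{[s]},\qquad T=I_\rho(\zeta_{\rho'}u)+A\chi_s.$$
The function $T\in V_\rho$ vanishes on $S_{\rho'}$. Define $W$ by
$$I_\rho\varphi=HI_{\rho'}\varphi'+T+W.\tag{4}$$
Finally, define the entropy
$$\mathcal S(a,w)=\int w\operatorname{tr}h(a/w),\qquad h(t)=(t+\theta^2)\log(1+t/\theta^2).$$
The function $h$ is increasing and convex, and $0\le\mathcal S\le C\log K$.

**Proposition A.3 (one step).** The following hold.

1. $[W]^2\le C\epsilon\tau$, $\;W\approx P_{s^*}W$, and $[T]^2\le C(\mathsf e+\epsilon\tau)$.
2. $[\varphi']_{a'}^2+\int\operatorname{tr}a'\le[\varphi]^2+\int\operatorname{tr}a-\mathsf e+C\epsilon\tau$.
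3. $\tau\le C\big(\theta^2+\mathsf e+\mathcal S(a,w)-\mathcal S(a',w')\big)$.

*Proof.* By (1) and (2), $T\approx u+P_s\varphi^{[s]}=P_s\varphi+W^{[s]}$. Hence
$$W\approx(P_{\rho'}-P_s)\varphi+W^{[\rho']}-W^{[s]}.$$
Also $(1-P_{s^*})W\approx(1-P_{s^*})(\varphi-\varphi')\approx0$ by (2). Together with (3) and Proposition A.2, this proves 1.

For 2, write $H\varphi'=H\varphi-W^{[\rho']}$. Since $(1-P_{s^*})W^{[\rho']}\approx0$,
$$[H\varphi,W^{[\rho']}]=[(P_{s^*}-P_{\rho'})\varphi,W^{[\rho']}]+O(\theta^3)=O(\epsilon\tau).$$
Now use (1), together with $[H\varphi]^2=[\varphi]^2-[P_{\rho'}\varphi]^2$ and $\int\operatorname{tr}a'=\int\operatorname{tr}a-[\chi_{\rho'}]^2$.

For 3, first note that
$$\mathsf r(\rho')\le[\varphi-I_{\rho'}\varphi']^2\le C(\mathsf e+\epsilon\tau).$$
The scalar inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ extends to positive definite matrices under the trace, by expanding in the two eigenbases. Apply it to $a/w+\theta^2I$ and its $w$-average on each simplex of $\mathcal T_{\rho'}$. Since $h$ is increasing and $a'$ is at most the average of $a$, we get
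$$\mathsf b(\rho')\le2\big(\mathcal S(a,w)-\mathcal S(a',w')\big)+C\theta^2.$$
Conclude from $\tau\le2\tau(\rho')$, absorbing the term $C\epsilon\tau$. ∎

**Proposition A.4 (truncating one block).** If $C_0$ is large enough, there is a scalar function $Y=\tilde u+\tilde A\chi_s$, depending on $g$, with the following properties:

- $\tilde u\in V_\rho$ vanishes on $S_{\rho'}$, and $|\nabla\tilde u|\le C\lambda$;
- $\tilde A$ is constant on the simplices of $\mathcal T_s$, and $|\tilde A|\le\lambda$;
- $\mathbb E[Y-\langle g,T\rangle]^2\le\tau/\log^2K$.

*Proof.* Let $\tilde A=\langle g,A\rangle$ when this vector has norm at most $\lambda$, and $\tilde A=0$ otherwise. The resulting error has expected energy at most $Ce^{-c\lambda^2}\tau$. We construct $\tilde u$ on each $Q\in\mathcal T_{s^*}$.

*Step 1: anisotropic Lipschitz bounds.* Put $r_0=\rho/\theta^3$ and
$$\kappa(x)^2=\theta^2+\sum_{r\in[r_0,\rho']\text{ dyadic}}r^{-2}\,\mathbb E|u(x+rZ_Q)-u(x)|^2.$$
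Proposition A.1 gives $\int\kappa^2w\le CB\tau$. On $Q$ we also have $\kappa\le C\sqrt B$ and $\operatorname{Lip}(\kappa)\le C/r_0$.

For $k\ge\theta$, define the norm
$$\|z\|_k=\inf\{k|\alpha|+|z'|:z=\sigma_Q\alpha+z'\}.$$
It increases with $k$, and $\theta|z|\le\|z\|_k\le|z|$. We claim that
$$\kappa(x),\kappa(y)\le k\ \Longrightarrow\ |u(x)-u(y)|\le C_1\|x-y\|_k.\tag{5}$$
Write $y-x=\sigma_Q\alpha+z'$ and choose a dyadic $r\in[|\alpha|,2|\alpha|)$. The case $\alpha=0$ is immediate.

- Suppose $r_0\le r\le\rho'$. The law of $x+\sigma_Q\alpha+rZ_Q$ has a density of $L^2$ norm at most $C$ with respect to that of $x+rZ_Q$. Thus $\mathbb E|u(y+rZ_Q)-u(x)|\le Ckr+C|z'|$. Also $\mathbb E|u(y+rZ_Q)-u(y)|\le kr$.
- Suppose $r>\rho'$. Then $2\|u\|_\infty\le\theta\rho'\le kr$.
- Suppose $r<r_0$. Taylor's formula at scale $r_0$ gives $|\nabla u(x)\sigma_Q|\le Ck$, because $r_0|\nabla^2u|\le C\theta$. A second use of it gives $|u(x+\sigma_Q\alpha)-u(x)|\le Ck|\alpha|$.

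Each case yields (5).

*Step 2: truncation on the vertices.* Let $k(x)$ be the least number $2^i\theta\ge\kappa(x)$. Order the vertices of $\mathcal T_\rho$ in $Q$ by increasing $k(x)$, and put $U=\langle g,u\rangle$. Successively, let $V(x)$ be the point closest to $U(x)$ in
$$\bigcap_{y\text{ earlier}}\big[V(y)-\lambda\|x-y\|_{k(x)},\ V(y)+\lambda\|x-y\|_{k(x)}\big].$$
By induction these intervals meet pairwise, so the intersection is nonempty. Hence
$$|V(x)-V(y)|\le\lambda\|x-y\|_{\max(k(x),k(y))}.\tag{6}$$

Suppose $V(x)<U(x)$. Then some earlier $y$ has $V(x)=V(y)+\lambda\|x-y\|_{k(x)}$. Repeat this until reaching a vertex $z$ with $V(z)\ge U(z)$. The index $k$ does not increase along the chain. By the triangle inequality and (5),
$$U(x)-U(z)>\lambda\Delta(z),\qquad\Delta(z)=\max\{\|x-z\|_{k(z)},\ |u(x)-u(z)|/C_1\}.$$
The case $V(x)>U(x)$ is symmetric.

Group the vertices $z\ne x$ by $k(z)$ and by the dyadic size $\Delta$ of $\Delta(z)$. There are at most $CB^2$ groups. Each lies in a ball of radius $2\Delta$ in a $d$-dimensional normed space. On it, $u$ is $C_1$-Lipschitz and within $2C_1\Delta$ of $u(x)$. Dudley's subgaussian tail bound [17, Theorem 8.1.6] therefore gives $\mathbb P(\sup_z|U(x)-U(z)|>t\Delta)\le Ce^{-ct^2}$ on each group.

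Clip $V$ at $\pm\lambda\|u\|_\infty$, which preserves (6). We obtain
$$\mathbb P(V(x)\ne U(x))\le p:=CB^2e^{-c\lambda^2}.$$

*Step 3: energy.* Put $\ell=\rho/\theta^2$. Let $\phi$ be a smooth probability kernel supported at scale $\ell$, and set
$$\tilde u=I_\rho\big(\zeta_{\rho'}\,(\phi*I_\rho V)\big).$$
The cutoff keeps the convolution inside $Q$. By (6) and the clipping, $|\nabla\tilde u|\le C\lambda$.

Consider $b=I_\rho(U-V)$ as a map into $L^2(\mathbb P)$, and put $\gamma=\lambda p^{1/4}$. By (5), (6) and Hölder's inequality, $b$ is $C\gamma$-Lipschitz. Moreover, $\kappa\le C\kappa(x)$ within distance $3\ell$ of $x$. For points $y,y'$ of $Q$ in that ball,
$$\|b(y)-b(y')\|_{L^2}\le C\gamma(\|y-y'\|_{\kappa(x)}+\rho).$$
The map $\bar b=\phi*b$ has Hessian at most $C\gamma/\ell$. A finite difference with step $(\rho/\theta)\sigma_Qe_i$ then gives
$$\|\nabla\bar b(x)\sigma_Q\|_{L^2}\le C\gamma(\kappa(x)+\theta).$$
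Hence $\|\nabla I_\rho\bar b\;\sigma\|_{L^2}\le C\gamma(\kappa+|\sigma-\sigma_Q|)$ outside the layer of $S_{\rho'}$.

The gradient of $\phi*I_\rho U-U$ has $L^2(\mathbb P)$ norm at most $C\ell/(R\rho)\le\theta^3$. The layer contributes energy at most $C\lambda^2K/R$. Altogether,
$$\mathbb E[\tilde u-I_\rho(\zeta_{\rho'}U)]^2\le C\gamma^2B\tau+C\theta^6.$$
Since $\lambda^2=C_0^2\log\log K$, a large $C_0$ gives the claim. ∎

**The hierarchy.** Let $w$ and $F$ be as in Theorem 3.5, extended periodically, with $F(0)=0$. Start from the state $(\rho_0,w,wI,F)$. Use a subscript $l$ for the objects of step $l$. The next state has $\rho_{l+1}=\rho_l'$, coarse triangulation $\mathcal T_{s_l^*}$, map $\varphi_{l+1}=\varphi_l'$, and
$$a_{l+1}=a_l'+\mu_{l+1}I,\qquad w_{l+1}=w_l'+\mu_{l+1}.$$
Here $\mu_0=\mu_1=0$ and $\mu_{l+2}=|\pi_l|$. The matrix field $\pi_l$ is constant on the simplices of $\mathcal T_{\rho_{l+2}}$ and is defined, simplex by simplex, by
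$$[W_l,H_lH_{l+1}v]_l=\int\pi_l\cdot\nabla v\qquad(v\in V_{\rho_{l+2}}).\tag{7}$$
The extra conductance $\mu$ will control the interaction of the errors $W_l$ across levels. Stop at the first $L$ with $\rho_L\ge1$. Then $L\le K$.

**Proposition A.5 (total cost).** The construction is well defined, and
$$\sum_l\tau_l\le C\log K,\qquad\sum_l\mathsf e_l\le C,\qquad\sum_l\int\mu_l\le C/\log K.$$

*Proof.* On a simplex of $\mathcal T_{\rho_{l+2}}$,
$$H_lH_{l+1}x=(x-\chi_{s_l^*})+(\chi_{s_l^*}-\chi_{\rho_l'})-H_l\chi_{\rho_{l+1}'}.$$
The first three correctors belong to step $l$ and the last to step $l+1$. Pair each term with $W_l$, and sum absolute values over the simplices. The first term gives $O(\theta^3)$, because $W_l\approx P_{s_l^*}W_l$. The second gives $O(\epsilon\tau_l)$ by (3). The third gives $O(\sqrt{\epsilon\tau_l\tau_{l+1}})$. Therefore
$$\int\mu_{l+2}\le C\sqrt\epsilon\,(\tau_l+\tau_{l+1}).$$

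Adding $\mu$ raises $[\varphi]^2+\int\operatorname{tr}a$ by at most $C\int\mu$. By convexity, it raises $\mathcal S$ by at most $C\log K\int\mu$. Let $\mathsf T$ be the sum of the $\tau_l$ over the steps made so far. Summing parts 2 and 3 of Proposition A.3 gives
$$\sum\mathsf e_l\le C+C\sqrt\epsilon\,\mathsf T,\qquad\mathsf T\le C\log K\,(1+\sqrt\epsilon\,\mathsf T).$$
Since $\sqrt\epsilon=\log^{-2}K$, the three bounds follow. They also give $\int w_{l+1}\le2$, while $|\nabla\varphi_{l+1}|\le1+CK/R\le2$. So the next step is allowed. ∎

Call a sequence $v_l\in V_{\rho_l}$ *admissible* if $v_l=H_lv_{l+1}+n_l$, where $n_l$ vanishes on $S_{\rho_{l+1}}$. Orthogonality gives
$$[v_0]_0^2+\sum_l\int\mu_l|\nabla v_l|^2=[v_L]_L^2+\sum_l[n_l]_l^2=:\mathcal N(v)^2.\tag{8}$$
Write $\mathcal H_l=H_0\cdots H_{l-1}$. The next statement and its proof adapt [8].

**Proposition A.6 (maximal inequality).** Let $v$ be admissible, with values in a Hilbert space, and put $v^*=\max_l|\nabla\mathcal H_lv_l|$. Then $\int(v^*)^2w\le C\mathcal N(v)^2$. Also $x^*=\max_l|\nabla\mathcal H_lx|$ satisfies $\int(x^*)^2w\le C$.

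*Proof.* Fix a maximizing level $l(q)$ for each simplex $q$ of level zero. With this choice fixed, we may treat the components of $v$ separately.

Form the tree of all simplices. A node $Q$ has mass $\int_Qw$ at level zero and mass $\int_Q\mu_l$ at level $l\ge1$. Assign it the vector $\mathbf v(Q)=\nabla v_l|_Q$. By (8), this field has $L^2$ norm $\mathcal N(v)$.

Let $\mathcal M_Q$ be the space of slope fields on the subtree of $Q$ obtained by successively extending linear functions on $Q$ with the operators $H$. Its dimension is at most $d$, and it restricts into $\mathcal M_{Q'}$ for each child $Q'$. By the local, polarized form of (8), the projection of $\mathbf v$ onto $\mathcal M_Q$ is the field $u_0^Q$ generated by $\mathbf v(Q)$.

For $Q$ at level $l$ and $u\in\mathcal M_Q$, let $\mathsf M_Q(u)$ be the sum of $|u(q)|^2\int_qw$ over $q\subset Q$ with $l(q)\le l$. Let $\mathsf m_Q(u)$ be the part with $l(q)=l$. We must bound $\sum_Q\mathsf m_Q(u_0^Q)$. For $0\le t\le1$, put
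$$\mathcal B_t(Q)=\max_{u\in\mathcal M_Q}\{2\langle u,\mathbf v\rangle-\|u\|^2-t\,\mathsf M_Q(u)\}\ge0,$$
with norms taken on the subtree, and let $u_t^Q$ be the maximizer. Restricting $u_t^Q$ to the children shows that
$$\mathcal B_t(Q)+t\,\mathsf m_Q(u_t^Q)\le\operatorname{mass}(Q)\,|\mathbf v(Q)|^2+\sum_{Q'}\mathcal B_t(Q').$$
Summing over the tree gives $t\sum_Q\mathsf m_Q(u_t^Q)\le\mathcal N(v)^2$.

As an operator, $0\le\mathsf M_Q\le I$, and $u_t^Q=(I+t\mathsf M_Q)^{-1}u_0^Q$. Thus $\det(I+t\mathsf M_Q)\,u_t^Q$ is a polynomial in $t$ of degree less than $d$, and the determinant lies in $[1,2^d]$. Equivalence of norms on such polynomials gives
$$\mathsf m_Q(u_0^Q)\le C\int_{1/2}^1\mathsf m_Q(u_t^Q)\,dt.$$
This proves the first claim. Only slopes were used, so the argument also applies to $v_l=x$, for which $\mathcal N^2=d\int w_L\le C$. ∎

### A.2. Proofs of the theorems

**Proof of Theorem 3.5.**

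*Step 1: discarding the errors $W_l$.* Define the admissible sequence $\tilde F_L=0$, $\tilde F_l=H_l\tilde F_{l+1}+T_l$. Put $D_l=I_{\rho_l}\varphi_l-\tilde F_l$ and $W_L=D_L$. The map $\varphi_L$ is bounded by $C$ and has Hessian at most $1/R$, so $[W_L]_L^2\le C/R$.

By (4), $D_l=H_lD_{l+1}+W_l$. Using (7),
$$[D_l]_l^2=[D_{l+1}]_{l+1}^2-\int\mu_{l+1}|\nabla D_{l+1}|^2+[W_l]_l^2+2[W_l,H_lW_{l+1}]_l+2\int\pi_l\cdot\nabla D_{l+2}.$$
The last term is absent for $l=L-1$. Otherwise it is at most $\int\mu_{l+2}(1+|\nabla D_{l+2}|^2)$. Summing over $l$ gives
$$[D_0]_0^2\le C\sum_l[W_l]_l^2+\sum_l\int\mu_l\le C/\log K.\tag{9}$$

*Step 2: adding the truncated blocks.* Put $f_L=0$. Given $f_{l+1}$ and $Q\in\mathcal T_{\rho_{l+1}}$, let $z_Q=\nabla f_{l+1}|_Q$ and $\Xi_Q=\mathbb E\,z_Qz_Q^{\mathsf T}$. Call $Q$ *active* if $z_Q^{\mathsf T}\Xi_Q^+z_Q\le\lambda^2$. By Markov's inequality, $Q$ is inactive with probability at most $d/\lambda^2$.

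Let $n_l=Y_l$ on active simplices and $n_l=0$ on the others, and set $f_l=H_lf_{l+1}+n_l$. This sequence is admissible for each $g$.

Since $\mathbb E[\langle g,T_l\rangle]_{l,Q}^4\le C[T_l]_{l,Q}^4$, Cauchy–Schwarz and Propositions A.3–A.5 give
$$\sum_l\mathbb E[n_l-\langle g,T_l\rangle]_l^2\le\frac{\sum_l\tau_l}{\log^2K}+\frac C\lambda\sum_l[T_l]_l^2\le\frac C\lambda.$$
With (8) and (9), this yields
$$\mathbb E[f_0-\langle g,I_{\rho_0}F\rangle]_0^2\le C/\lambda,\qquad\mathbb E\,\mathcal N(f)^2\le C.$$

*Step 3: the deterministic envelope.* Regard $(f_l)$ as $L^2(\mathbb P)$-valued, so that $f^*=\max_l\|\nabla\mathcal H_lf_l\|_{L^2(\mathbb P)}$. Put
$$\Gamma=C\Big(f^*+x^*+\Big(\sum_l|\nabla\mathcal H_l\chi_{s_l}|^2\Big)^{1/2}\Big).$$
Proposition A.6 and the bound $\sum_l[\chi_{s_l}]_l^2\le\sum_l\mathsf e_l$ give $\int\Gamma^2w\le C$.

Fix a simplex $q$ of level zero. If none of its ancestors is active, then $\nabla f_0=0$ on $q$. Otherwise let $Q$, at level $l+1$, be its smallest active ancestor. On $q$,
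$$\nabla f_0=\nabla\mathcal H_{l+1}f_{l+1}+\nabla\mathcal H_lY_l.$$
The first term is a deterministic linear function of $z_Q$. Since $Q$ is active, its norm is almost surely at most $\lambda$ times its $L^2(\mathbb P)$ norm, hence at most $\lambda f^*$. By Proposition A.4, the second term has norm at most $C\lambda x^*+\lambda|\nabla\mathcal H_l\chi_{s_l}|$. Thus $|\nabla f_0|\le\lambda\Gamma$.

Finally, average $f_0$ and $\Gamma$ over integer translations to return to $\mathbb T^d$. Jensen's inequality preserves all three bounds. ∎

**Proof of Theorem 3.1.** The upper bound is in Proposition 2.1. For the lower bound, assume $\Sigma\ne0$.

Take an optimal $F$ from that proposition, interpolate it on $\mathcal T_{1/n}$, and mollify at scale $c/n$. An optimal flow shows that $\sum_x|(\xi_i(x))_i|\le2n\Phi$, so a small $c$ preserves half of the pairing. After dividing by a constant, $F$ satisfies the hypotheses of Theorem 3.5 and
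$$\sum_i\langle\xi_i,F_i\rangle\ge c\Phi.$$

Let $K$ be the least power of two that is at least $\max(K_1,\log_2n)$, where $K_1\ge K_0$ is fixed below. By Hahn–Banach on $V_{\rho_0}$, there are fields $j=j(g)$ and $\mathbf J=(\mathbf J_i)$, constant on simplices, such that
$$\langle\xi,v\rangle=\int j\cdot\nabla v,\qquad\langle\xi_i,v\rangle=\int\mathbf J_i\cdot\nabla v\qquad(v\in V_{\rho_0}),$$
with $\int|j|\le\|\xi\|$ and $\int|\mathbf J|\le\Phi$. We take the admissible $j$ of least $L^2$ norm, which is measurable in $g$.

Apply Theorem 3.5 with
$$w=\frac13\Big(1+\frac{\mathbb E|j|}{\mathbb E\|\xi\|}+\frac{|\mathbf J|}{\Phi}\Big),$$
and put $X=\langle g,I_{\rho_0}F\rangle$. Then
$$c\Phi\le\mathbb E\langle\xi,X\rangle=\mathbb E\int j\cdot\nabla f+\mathbb E\int\langle g,\mathbf J\rangle\cdot\nabla(X-f).$$
The first term is at most $3\lambda\,\mathbb E\|\xi\|\int\Gamma w\le C\lambda\,\mathbb E\|\xi\|$. By Cauchy–Schwarz, the second is at most $C\Phi/\sqrt\lambda$. Choose $K_1$, depending only on $d$, so that this last quantity is at most $c\Phi/2$. Since $\lambda\le C\Lambda_n$, the theorem follows. ∎

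**Proofs of the corollaries.** For symmetric $\xi$ and fixed $\zeta$, convexity gives $\mathbb E\|\zeta+\xi\|\ge\max\{\|\zeta\|,\mathbb E\|\xi\|\}$. With the triangle inequality, this proves Corollary 3.2.

By symmetrization, $\mathbb E\|\sum_i\zeta_i\|$ is within a factor two of $\mathbb E\|\sum_ig_i\zeta_i\|$ for independent signs $g_i$. Conditioning on the $\zeta_i$ and applying Theorem 3.1 proves Corollary 3.3.

For an optimal flow $J$, Minkowski's inequality gives
$$\Phi=\frac1n\sum_e|J(e)|\ge\Big(\sum_i\Big(\frac1n\sum_e|J_i(e)|\Big)^2\Big)^{1/2}\ge\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}.$$
Theorem 3.1 then gives the inequality in Corollary 3.4. Applying it to the images of the basis vectors of $\ell_\infty^k$ gives the last assertion. ∎
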